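# Tight Time-Space Tradeoffs for Kernel Matrix-Vector Multiplication Under Sparsity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K$ be the $n\times n$ Gaussian kernel matrix of $n$ keys and $n$ queries in $\mathbb R^d$, and suppose its entries sum to $O(n)$. Indyk, Kapralov, Sheth and Wagner showed how to find $y$ with $\|Kx-y\|_2\le\epsilon\|x\|_2$ in time $\tilde O(dn^{1.89}/\epsilon^2)$. We determine how far this can be improved with $S$ bits of working memory. For constant $\epsilon$ and $d\le S\le\sqrt n$, the optimal time is $dn^2/S$, up to $n^{o(1)}$ factors in time and memory. The lower bound is unconditional and continues to hold for larger $S$, so almost-linear time requires almost-linear memory. The matching algorithm reaches time $dn^{3/2+o(1)}/\epsilon$. We also show that with unlimited preprocessing of the points and $n^{o(1)}$ working memory, the optimal exponent is exactly $3/2$.

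## 1 Introduction

Multiplying a kernel matrix by a vector is the main cost in many kernel methods and in the attention layers of transformers. The input consists of queries $q_1,\dots,q_n\in\mathbb R^d$, keys $k_1,\dots,k_n\in\mathbb R^d$ and a vector $x\in\mathbb R^n$. After rescaling to remove the bandwidth, the Gaussian kernel matrix is $K_{ij}=e^{-\|q_i-k_j\|_2^2}$. The task is to output $y$ with
$$\|Kx-y\|_2\le\epsilon\|x\|_2. \tag{1}$$

Call the $n$ largest entries of $K$ its *head* and the others its *tail*. Based on measurements in language models, Indyk et al. (2025) proposed the following assumption.

> **(A)** The tail of $K$ sums to at most $c$ times the sum of the head, for a constant $c$.

Under (A) the entries of $K$ sum to $O(n)$, and Indyk et al. achieve (1) in time $\tilde O(dn^{1.89}/\epsilon^2)$.

The direct method takes about $dn^2$ steps but keeps only a few numbers in memory. The faster algorithm stores hash tables and density estimation structures of superlinear size. Since fast memory is scarce in attention computations (Dao et al., 2022), we ask how large a speedup a given amount of memory allows.

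### 1.1 Our Results

We use the standard model for time-space tradeoffs. The input is read-only and can be accessed in any order, one number at a time. The algorithm has $S\ge\log_2 n$ bits of working memory. It writes each $y_i$ once, in any order, to a write-only output. Our main result is the following lower bound.

**Theorem 1.1.** *Fix constants $\epsilon,\eta>0$ and let $S+d\le n^{1-\eta}$. Suppose an algorithm with $S$ bits of memory achieves (1) with probability $2/3$ on every input satisfying (A). Then in the worst case it makes at least*
$$\frac{dn^2}{S+d}\cdot e^{-O(\sqrt{\log n}\,\log\log n)}$$
*reads. This holds even when $x$, the queries and the head of $K$ are fixed in advance, and the ratio of tail to head is $o(1)$.*

For $S\ge d$, the bound is the cost of scanning the entire input once for every $S$ outputs. In particular, no method of dimension reduction can replace $dn^2/S$ by $nd+n^2/S$ in this model when $d$ is polynomial in $n$. The bound is attained.

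**Theorem 1.2.** *Let $1\le B\le n$ and $n^{-1/2}\le\epsilon\le1$. Under (A), Algorithm 1 achieves (1) with probability $1-o(1)$, using $(B+d)n^{o(1)}$ bits of memory and time*
$$dn^{o(1)}\left(\frac{n^2}{\epsilon^2B}+nB\right).$$

For constant $\epsilon$, the two theorems match throughout $d\le S\le\sqrt n$. For example, when $d=n^{o(1)}$, the memory necessary and sufficient for time $n^{1.89+o(1)}$ is $n^{0.11\pm o(1)}$. Taking $B=\sqrt n/\epsilon$ gives time $dn^{3/2+o(1)}/\epsilon$.

Theorem 1.1 rests on the difficulty of locating the relevant keys. Our last result removes that difficulty. In the *indexed model*, the algorithm may consult an arbitrary read-only table computed beforehand from the points and the magnitudes $|x_j|$.

**Theorem 1.3.** *In the indexed model, under (A) and for $n^{-1/2}\le\epsilon\le1$, the following hold.*

1. *For $1\le B\le n$, $\tilde O(B)$ bits and $O(n^{3/2}/(\epsilon\sqrt B))$ reads of $x$ suffice, with outputs in the order $y_1,\dots,y_n$. For $B=1$ the running time is $\tilde O(dn^{3/2}/\epsilon)$.*
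2. *There is a constant $c_0>0$ such that, for $S\le c_0\epsilon^2n$, every algorithm that outputs in this order needs $\Omega(n^{3/2}/(\epsilon\sqrt S))$ reads of $x$.*
3. *For $S\le n^{1/400}$ and $\epsilon\ge n^{-0.4}$, the same lower bound holds for arbitrary output order, up to a factor $S^{O(\log S/\log n)}\log^2n$.*

*The hard matrices satisfy (A) with $c=3$, and their dimension is $d=n^{o(1)}$ when $S=n^{o(1)}$.*

The algorithm of Indyk et al. is an indexed algorithm with polylogarithmic $S$. Its heavy keys and sampling budgets depend only on the points and the $|x_j|$, and it then handles each row separately. Better hashing or density estimation therefore cannot take that design below exponent $3/2$.

Our contributions are thus:

- an unconditional lower bound on the product of time and memory, with the optimal dependence on both $n$ and $d$;
- an algorithm that attains it and lowers the exponent $1.89$ to $3/2+o(1)$;
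- matching bounds for algorithms that preprocess the points for free.

### 1.2 Related Work

Backurs et al. (2021) gave a subquadratic algorithm for products with non-negative vectors, which Shah et al. (2025) improved. Earlier hardness results for kernel and attention computations, including those of Backurs et al. (2017), Alman and Song (2023) and Shah et al. (2025), concern other error guarantees and do not impose (A). They also assume the Strong Exponential Time Hypothesis, whose refutation has recently been announced; see Bringmann and Gorbachev (2026, Section 1.3). We use no hardness hypothesis.

Our lower bounds follow the method of Borodin and Cook (1982). The closest earlier results are those of Beame (1991), who proved $TS=\Omega(n^2)$ for listing the unique elements of a sequence, and Abrahamson (1991), who treated exact matrix-vector products. For $d=1$, Theorem 1.1 is an error-tolerant relative of Beame's theorem. Gaining the factor $d$ requires a new construction. Abrahamson's argument uses the ranks of submatrices, which do not by themselves give bounds under the error in (1).

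Saha and Ye (2024) proved I/O lower bounds for exact attention algorithms that compute the query-key inner products. Papp et al. (2026) analyzed the I/O cost of polynomial approximations to attention. These I/O models allow intermediate results to be stored in slow memory, which ours does not. On the other hand, we place no restriction on what the algorithm computes. Streaming lower bounds (Haris and Onak, 2025; Chen et al., 2026) apply when keys cannot be read again, and do not bound running time under random access.

Our algorithm combines known tools. Subsampling keys at one rate per kernel scale and recovering them by hashing is due to Charikar et al. (2020). Sampling by squared magnitude is standard in approximate matrix multiplication (Drineas et al., 2006). We use the spherical filters of Becker et al. (2016), in the product form studied by Christiani (2017).

### 1.3 Overview of our Techniques

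**Hiding keys.** We choose $n^{1-o(1)}$ sparse binary queries and plant a nearby key for some of them. The algorithm must identify the queries that have no planted key. If planted keys were exact copies, it could batch queries sharing a nonzero coordinate and screen each key with one read. We therefore erase about $\sqrt{\log n}$ of the ones in each planted key. Its kernel value with its query stays $n^{-o(1)}$, yet seeing zeros in $d/n^{o(1)}$ of its coordinates rules out almost no queries.

**Amplifying the error.** An algorithm that reads too little is then wrong on an $n^{-o(1)}$ fraction of the queries. Repeating every query $R=n^{o(1)}$ times multiplies the squared error by $R$, leaves $\|x\|_2$ unchanged and preserves (A). This gives hardness for every constant $\epsilon$.

**Balancing sampling and hashing.** Entries of size $\lambda$ need only about $\lambda n$ sampled keys, while finding such entries costs about $1/\lambda$ per key. The two factors cancel, so each batch of queries costs about one scan at every scale.

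**Defeating an index.** We give each row about $\sqrt{n/S}$ equal entries and take $x$ to be random signs. Estimating a row then requires reading many of its signs. An expansion property prevents rows from sharing this work.

## 2 Preliminaries and Notation

We write $[n]=\{1,\dots,n\}$, $\ell=\ln n$ and $\|K\|_1=\sum_{i,j}K_{ij}$. The restriction of a vector $z$ to a set $W$ of coordinates is $z_W$, and $\tilde O$ hides powers of $\log n$. We assume that $n$ is sufficiently large.

For the upper bounds, input numbers have $O(\log n)$ bits. We describe the algorithms in exact arithmetic. Polylogarithmic precision suffices, since it changes each kernel value, and the probability of each random decision, by $n^{-\omega(1)}$.

For the lower bounds, a deterministic algorithm is a layered branching program with at most $2^S$ nodes per layer. Each node reads one input number, and edges may carry outputs $(i,y_i)$. The number of layers of reads is $T$. All other computation is free, and the program may depend arbitrarily on any fixed part of the input. A randomized algorithm is a distribution over such programs.

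In each application we designate certain possible outputs $(i,v)$ as *claims*. Whether a claim is *true* or *false* depends on the input. We use the following form of the Borodin–Cook argument. Its proof, and those of the other lemmas, are in Appendix A.

**Lemma 2.1.** *Run a deterministic program on a random input. Let $h,r$ be positive integers, let $2r\le G\le n$, and let $\delta>0$. Suppose that:*

- *(a) With probability at least $1/3$, the program outputs no index twice, makes at least $G$ claims, and makes at most $\delta G/2$ false claims.*
- *(b) Consider any decision tree of depth at most $h$ whose leaves each carry $r$ claims with distinct indices. The probability that at most $\delta r$ of its claims are false is at most $2^{-S}n^{-3}$.*

*Then $T\ge hG/(4r)$. If the program makes its claims on consecutive indices in increasing order, (b) is needed only for claims on $r$ consecutive indices.*

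## 3 Lower Bound

This section proves Theorem 1.1. We use the parameters
$$s=\lceil\ell^{1/4}\rceil^2,\qquad w=\lceil6\ell\rceil,\qquad \mu=e^{-s},\qquad p=w^{-s},$$
$$R=\left\lceil\frac{4000(1+\epsilon^2)}{p\mu^2}\right\rceil,\qquad m=\left\lfloor\frac n{2R}\right\rfloor,\qquad N=2m.$$
Both $R$ and $1/p$ are $e^{O(\sqrt\ell\log\ell)}$.

### 3.1 Hiding keys

We first construct the distribution of a planted key $z$. Its *type* $\tau$ is the index of the query it is close to.

**Lemma 3.1.** *There are points $a_1,\dots,a_N\in\mathbb Z^d$, a positive integer $b\ge de^{-O(s)}$, and a random pair $(\tau,z)\in[N]\times\mathbb Z^d$ with $\tau$ uniform, such that:*

1. *Always $\|z-a_\tau\|_2^2=s$, and $\|z-a_i\|_2^2\ge3\ell$ for $i\ne\tau$. The points $0,a_1,\dots,a_N$ have pairwise squared distances at least $3\ell$.*
2. *For every $W\subseteq[d]$ with $|W|<b$, all but at most $d$ indices $i$ satisfy $\Pr[z_W=0\mid\tau=i]\ge p$.*
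3. *If $b>1$, each coordinate of $z$ is nonzero with probability at most $1/(200b)$.*

### 3.2 Certifying absent types

Let $(\tau_1,z_1),\dots,(\tau_m,z_m)$ be independent copies of $(\tau,z)$. We call the $z_j$ *hidden keys*, and write $\nu_i$ for the number of them that have type $i$. At least half of the types are absent. The next lemma shows that naming absent types reliably takes many reads.

**Lemma 3.2.** *Let $4d\le r\le N$. Consider a decision tree that reads at most $h=\lfloor mb/4\rfloor$ coordinates of hidden keys and outputs a set $I\subseteq[N]$ of size $r$. Then*
$$\Pr\big[\,|\{i\in I:\nu_i>0\}|\le pr/16\,\big]\le2e^{-pr/64}.$$

**Proof of Theorem 1.1.** The queries are $R$ copies of each $a_i$, indexed by $(i,\rho)\in[N]\times[R]$, together with fewer than $2R$ extra copies of $a_1$ to bring the total to $n$. The keys are $a_1,\dots,a_N$, the $m$ hidden keys, and copies of the origin. Set $x_j=0$ for keys at the origin and $x_j=1$ otherwise, so that $\|x\|_2^2=3N/2$.

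Every row has exactly one entry equal to $1$, in a fixed position, and these entries form the head. Each hidden key contributes at most $3R$ entries equal to $\mu$. All remaining entries are at most $n^{-3}$. The tail therefore sums to at most $3Rm\mu+1/n=o(n)$, and (A) always holds. Moreover,
$$0\le(Kx)_{(i,\rho)}-(1+\mu\nu_i)\le n^{-2}. \tag{2}$$

Whenever (1) holds, at least half of the values $\rho$ satisfy
$$\sum_{i\in[N]}(Kx-y)_{(i,\rho)}^2\le3\epsilon^2N/R. \tag{3}$$
By averaging, we can fix $\rho$ and the algorithm's coins so that, with probability at least $1/3$ over the hidden keys, the run succeeds and (3) holds.

For this $\rho$, call an output $((i,\rho),v)$ a claim if $v<1+\mu/2$. The claim is true if $\nu_i=0$. By (2), each false claim has error at least $\mu/3$, and so does the output for each absent type that is not claimed. By (3), the number of these two kinds of mistakes is at most
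$$\frac{27\epsilon^2N}{R\mu^2}\le\frac{pN}{128}.$$
At least $N/2$ types are absent. Hence condition (a) of Lemma 2.1 holds with $G=N/4$ and $\delta=p/16$.

Take $r=\lceil64(S+d+4\ell)/p\rceil$. Then $4d\le r\le n^{1-\eta+o(1)}\le G/2$. Lemma 3.2 gives condition (b), since $2e^{-pr/64}\le2^{-S}n^{-3}$. Therefore
$$T\ge\frac{hG}{4r}=\Omega\!\left(\frac{p\,bN^2}{S+d}\right)\ge\frac{dn^2}{S+d}\,e^{-O(\sqrt\ell\log\ell)}.\qquad\blacksquare$$

**Remark 3.3.** The same bound holds for softmax attention. Normalizing the rows of $K$ gives the softmax matrix of the vectors $(2q_i,-1)$ and $(k_j,\|k_j\|_2^2)$ in $\mathbb R^{d+1}$. Multiply it by the indicator vector of the hidden keys. Coordinate $(i,\rho)$ is at most $n^{-2}$ if $\nu_i=0$, and at least $\mu/2$ otherwise. The proof then applies with claim threshold $\mu/4$ and with $R$ four times larger.

## 4 Algorithm

This section proves Theorem 1.2. We assume $\|x\|_2=1$, and we round $B$ down to a power of two, $B=2^J$.

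### 4.1 Finding large entries in small memory

The number of large entries between two sets of $B$ points can far exceed $B$. The following procedure lists them without storing them.

**Lemma 4.1.** *Let $Q$ and $P$ be sets of at most $B$ query indices and key indices, and let $n^{-2}\le\lambda\le1$. There is a procedure $\mathrm{Join}(Q,P,\lambda)$ that uses $(B+d)n^{o(1)}$ bits and, outside a failure event of probability $n^{-4}$, lists every $(i,j)\in Q\times P$ with $K_{ij}\ge\lambda$ exactly once. Its running time, counted as zero on the failure event, has expectation at most*
$$\frac{dn^{o(1)}}{\lambda}\Big(B+\sum_{(i,j)\in Q\times P}K_{ij}\Big).$$

### 4.2 Sampling keys at every scale

An entry has *level* $a\in\{0,\dots,J-1\}$ if it lies in $(2^{-a-1},2^{-a}]$, and level $J$ if it is at most $2^{-J}$. Let $K^{(a)}$ contain the entries of level $a$, with zeros elsewhere. Put
$$m_a=2^{-a}n\ell/\epsilon^2,\qquad p_{a,j}=\min\{1,m_ax_j^2\}.$$

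> **Algorithm 1: SmallSpaceKMV**
>
> For each batch $Q$ of at most $B$ consecutive queries:
>
> 1. Set $y_i=0$ for $i\in Q$.
> 2. For each $a=0,\dots,J$, scan $x$ and add each $j$ to a buffer $P$ independently with probability $p_{a,j}$. Whenever $|P|=B$, and at the end of the scan:
>    - Enumerate $\mathrm{Join}(Q,P,2^{-a-2})$ if $a<J$, and all of $Q\times P$ if $a=J$.
>    - For each enumerated pair $(i,j)$ of level $a$, add $K_{ij}x_j/p_{a,j}$ to $y_i$.
>    - Empty $P$.
> 3. Output $y_i$ for $i\in Q$.

**Proof of Theorem 1.2.** There are at most $n^3$ calls to Join, so with probability at least $1-1/n$ none fails. In that case $y$ equals the estimator $\hat y$ obtained from the same samples with an exact enumeration. This estimator is unbiased, and independence of the samples gives
$$\mathbb E\|Kx-\hat y\|_2^2\le\sum_a\frac{\|K^{(a)}\|_F^2}{m_a}\le\sum_a\frac{2^{-a}\|K^{(a)}\|_1}{m_a}=\frac{\epsilon^2\|K\|_1}{n\ell}=O(\epsilon^2/\ell).$$
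By Markov's inequality, (1) holds with probability $1-o(1)$.

Fix a batch $Q$ and a level $a<J$. The expected number of buffers is at most $m_a/B+1$, and the buffers are disjoint. By Lemma 4.1, their expected cost is at most
$$dn^{o(1)}2^a\Big(m_a+B+\sum_{i\in Q,\,j\in[n]}K_{ij}\Big)\le dn^{o(1)}\Big(\frac n{\epsilon^2}+B^2+B\sum_{i\in Q,\,j\in[n]}K_{ij}\Big).$$
Level $J$ has expected cost $\tilde O(dBm_J)=\tilde O(dn/\epsilon^2)$, and the scans cost $\tilde O(n)$. Summing over the $O(n/B)$ batches and $O(\log n)$ levels, and using $\|K\|_1=O(n)$, gives the stated time in expectation. Stopping after $\ell$ times this bound makes it a worst-case bound and adds $o(1)$ to the failure probability.

Apart from the memory of Join, we store only the buffer and $B$ partial sums. $\blacksquare$

## 5 The Limits of Preprocessing

This section proves Theorem 1.3. Let $n'=\lfloor n/2\rfloor$. The keys will form $L$ clusters, and query $i\le n'$ will be close to a set $A_i$ of $\kappa$ clusters.

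**Definition 5.1.** A family $A_1,\dots,A_{n'}$ of $\kappa$-element subsets of $[L]$ is *$\theta$-spread* if $|\bigcup_{i\in I}A_i|>2\theta L$ for every $I\subseteq[n']$ of size $L$. For algorithms that output in order, we require this only for intervals $I$.

**Lemma 5.2.** *Let*
$$L=\left\lceil\frac{32\kappa S}{\theta}\right\rceil,\qquad t=\left\lfloor\frac1{200\epsilon}\sqrt{\frac{\theta n}{\kappa^3L}}\right\rfloor.$$
*Suppose that a $\theta$-spread family exists, and that $t\ge16$, $Lt<n$ and $(\sqrt\kappa-1)\ln L\le\ln t$. Then there are fixed points in $\mathbb R^{L+1}$ satisfying (A) with $c=3$, and fixed magnitudes $|x_j|$, for which achieving (1) with probability $2/3$ and $S$ bits requires*
$$\Omega\!\left(\frac{\theta^2}{\kappa^2}\cdot\frac{n^{3/2}}{\epsilon\sqrt S}\right)$$
*reads of $x$.*

**Proof of Theorem 1.3.** *Part 1.* Normalize $\|x\|_2=1$ and let $\lambda=\epsilon\sqrt{B/n}$. The table stores the $O(n/\lambda)$ entries larger than $\lambda$, and a sampler that returns $j$ with probability $x_j^2$. We compute the contribution of the stored entries exactly.

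Let $K'$ contain the remaining entries. For each batch of $B$ rows, draw $u=\lceil100\lambda\|K\|_1/\epsilon^2\rceil$ indices. For each drawn $j$, read $x_j$ once and add $K'_{ij}/(ux_j)$ to every $y_i$ in the batch. The estimator is unbiased, with expected squared error at most
$$\|K'\|_F^2/u\le\lambda\|K\|_1/u\le\epsilon^2/100.$$
So (1) holds with probability $0.99$. The number of reads is $O(n/\lambda+nu/B)=O(n^{3/2}/(\epsilon\sqrt B))$. When $B=1$, each read takes $\tilde O(d)$ time to process.

*Part 2.* Take $\kappa=1$, $\theta=1/4$ and $A_i=\{1+(i\bmod L)\}$. Every interval of $L$ rows covers $[L]$, so the family is spread. Here $L=O(S)$, $t=\Theta(\sqrt{n/S}/\epsilon)$ and $Lt\le\sqrt{nL}/\epsilon$. The conditions of Lemma 5.2 hold when $c_0$ is small enough.

*Part 3.* Take
$$\kappa=\left\lfloor\min\left\{\ell,\ \Big(\frac{\ell}{10\ln S}\Big)^2\right\}\right\rfloor,\qquad\theta=\tfrac12n^{-2/\kappa},$$
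and choose the $A_i$ independently and uniformly. A fixed set of at most $2\theta L$ clusters contains $A_i$ with probability at most $(2\theta)^\kappa=n^{-2}$. The family thus fails to be spread with probability at most $2^Ln^Ln^{-2L}<1$.

Since $S\le n^{1/400}$,
$$2\ell/\kappa\le4+400(\ln S)^2/\ell\le4+\ln S. \tag{4}$$
Hence $1/\theta=O(S)$ and $L=O(\ell S^2)\le S^4$. It follows that $t\ge n^{0.49}$, that $Lt\le\sqrt{nL}/\epsilon<n$, and that $\sqrt\kappa\ln L\le0.4\ell\le\ln t$. Lemma 5.2 applies, and the first inequality in (4) gives $\kappa^2/\theta^2=O(\ell^2S^{800\ln S/\ell})$. $\blacksquare$

## 6 Conclusion

For constant error and $d\le S\le\sqrt n$, a memory of $S$ bits speeds up kernel matrix-vector multiplication under (A) by a factor of $S$ and no more, up to $n^{o(1)}$ factors. With free preprocessing and subpolynomial memory, the optimal exponent is $3/2$.

Our results have two limitations. The lower bounds count all rewritable storage as memory, so they give nothing superlinear for an algorithm that keeps and revises the whole vector $y$. Also, for $S>\sqrt n$ there is a gap between Theorems 1.1 and 1.2. We do not claim that $3/2$ is the optimal exponent with unrestricted memory.

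## Appendix A: Full Proofs

### Proof of Lemma 2.1

Suppose that $T\le h\lfloor G/(2r)\rfloor$, and cut the program into at most $G/(2r)$ segments of at most $h$ reads. Within each segment, split the claims into consecutive chunks of $r$, discarding the fewer than $r$ left over. At most $G/2$ claims are discarded. On the event in (a), at least $G/2$ remain, so some chunk contains at most $\delta r$ false claims.

A chunk is specified by its segment, the node at which that segment starts, and its position within the segment. There are at most $n^22^S$ such triples. For each triple, running the segment from the given node defines a decision tree of depth at most $h$. At leaves where the chunk does not exist or is not of the form required in (b), substitute arbitrary claims of that form.

By (b) and a union bound, the event in (a) has probability at most $1/n$, a contradiction. Hence $T>h\lfloor G/(2r)\rfloor\ge hG/(4r)$. $\blacksquare$

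### Proof of Lemma 3.1

Let $d'=\lfloor d/w\rfloor$ and $b=\max\{1,\lfloor e^{-2s}d'\rfloor\}$. Then $b\ge de^{-O(s)}$.

If $b=1$, take $a_i=iw\,e_1$ and $z=a_\tau+\sqrt s\,e_1$, where $e_1$ is the first basis vector. Property 1 holds because $(w-\sqrt s)^2\ge3\ell$. Property 2 concerns only $W=\emptyset$, and property 3 is vacuous.

Now let $b>1$, so that $d'\ge e^{2s}\ge16$. Form $w$ disjoint groups of $d'$ coordinates. Choose each $a_i\in\{0,1\}^d$ independently by placing a single one uniformly in each group. The following events all hold with probability $1-o(1)$.

- *Any two supports share fewer than $w/2$ coordinates.* A given pair violates this with probability at most $2^w(d')^{-w/2}\le2^{-w}\le n^{-4}$.
- *Each coordinate belongs to at most $2N/d'$ supports.* By the Chernoff bound, a given coordinate violates this with probability at most $e^{-N/(3d')}$, and $N/d'\ge n^{\eta-o(1)}$.
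- *For every $W$ with $|W|<b$, fewer than $d$ supports have $s$ or more coordinates in $W$.* The number of ones of $a_i$ in $W$ is a sum of independent indicators with total mean at most $b/d'\le e^{-2s}$. It reaches $s$ with probability at most $e^{-2s^2}\le n^{-2}$. A union bound over $W$ and over $d$ indices gives failure probability at most $2^dN^dn^{-2d}\le2/n$.

Fix points for which these events hold. Obtain $z$ from $a_\tau$ by erasing a uniformly random set of $s$ of its ones.

Clearly $\|z-a_\tau\|_2^2=s$ and $\|a_i\|_2^2=w$. For $i\ne\tau$, more than $w/2\ge3\ell$ ones of $a_i$ lie outside the support of $a_\tau$, and hence outside that of $z$. This proves property 1.

If fewer than $s$ ones of $a_i$ lie in $W$, at least one of the $\binom ws\le w^s$ possible erasures removes them all. This proves property 2. Finally, each coordinate of $z$ is nonzero with probability at most $2/d'\le2e^{-2s}/b\le1/(200b)$. $\blacksquare$

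### Proof of Lemma 3.2

We may assume that no coordinate is read twice. Call a hidden key *quiet* at a node of the tree if it has been read fewer than $b$ times and every answer was zero.

The event of reaching a node is an intersection of events concerning individual keys. Conditioned on it, the pairs $(\tau_j,z_j)$ therefore remain independent. A quiet key that has been read on the set $W$ has the law of $(\tau,z)$ conditioned on $z_W=0$.

**Many keys remain quiet.** At most $h/b\le m/4$ keys are read $b$ or more times. If $b=1$, all other keys are quiet. If $b>1$, property 3 shows that a read of a quiet key returns a nonzero value with conditional probability at most
$$\frac{1/(200b)}{1-1/200}\le\frac1{100b}.$$
The number of such answers is stochastically dominated by $\mathrm{Bin}(h,1/(100b))$, whose mean is at most $m/400$. It reaches $m/4$ with probability at most
$$(e/100)^{m/4}\le e^{-m/2}\le e^{-pr/64}.$$
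Except with this probability, the tree reaches a leaf with at least $m/2$ quiet keys.

**Quiet keys hit $I$.** Condition on such a leaf, which fixes $I$. For a quiet key read on $W$, property 2 implies that all but $d$ indices $i$ satisfy
$$\Pr[\tau=i\mid z_W=0]\ge\Pr[\tau=i,\ z_W=0]\ge p/N.$$
Reveal the types of the quiet keys one at a time. While fewer than $r/4$ elements of $I$ have appeared, the next type is a new element of $I$ with probability at least
$$(r-d-r/4)\,p/N\ge pr/(2N).$$
The number of elements of $I$ that appear thus stochastically dominates $\min\{r/4,X\}$, where $X\sim\mathrm{Bin}(\lceil m/2\rceil,pr/(2N))$. Since $\mathbb EX\ge pr/8$, the Chernoff bound gives $\Pr[X\le pr/16]\le e^{-pr/64}$. Adding the two failure probabilities proves the lemma. $\blacksquare$

### Proof of Lemma 4.1

Set $\Lambda=\ell^{5/4}$, $M=\lceil\sqrt\ell\,\rceil$, $\xi=\sqrt{4\Lambda/M}$ and $D=\lceil20\Lambda^2\ell\rceil$. Thus $\xi=\Theta(\ell^{3/8})$.

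**Embedding in a sphere.** Following Rahimi and Recht (2007), draw $g_1,\dots,g_D\sim N(0,(2/\Lambda)I_d)$ and map each point $v$ to the unit vector
$$\phi(v)=D^{-1/2}\big(\cos\langle g_t,v\rangle,\ \sin\langle g_t,v\rangle\big)_{t\in[D]}.$$
For a pair at squared distance $u$, the inner product $\gamma$ of the two images has mean $e^{-u/\Lambda}$. By Hoeffding's inequality, $|\gamma-e^{-u/\Lambda}|\le1/\Lambda$ for all pairs in $Q\times P$, except with probability $2n^{-8}$. Condition on this event.

**One filter.** A *filter* is a standard Gaussian vector $f\in\mathbb R^{2D}$. A point $v$ *passes* it if $\langle f,\phi(v)\rangle\ge\xi$, which happens with probability $\pi=e^{-\xi^2/2\pm O(\xi)}$.

For a pair $(i,j)$, write the two projections as $U+V$ and $U-V$. Here $U$ and $V$ are independent Gaussians with variances $(1+\gamma)/2$ and $(1-\gamma)/2$. Both points pass only if $U\ge\xi$, and both do pass if $U\ge\xi+1$ and $|V|\le1$. The probability $\pi_{ij}$ that both pass is therefore at most $e^{-\xi^2/(1+\gamma)}$, and for $\gamma\ge0$ it is at least $e^{-\xi^2/(1+\gamma)-O(\xi)}$.

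If $u\le3\ell$, then $\gamma=1-u/\Lambda+O(\ell^2/\Lambda^2)$, and so
$$\frac{\xi^2}{1+\gamma}=\frac{\xi^2}2+\frac uM+O(\ell^{1/4}).$$
If $u>3\ell$, we use the fact that the upper bound increases with $\gamma$. For an absolute constant $C$, we obtain
$$\pi_{ij}\le\pi e^{C\xi}\max\{K_{ij},n^{-3}\}^{1/M},\qquad \pi_{ij}\ge\pi e^{-C\xi}K_{ij}^{1/M}\ \text{ if }K_{ij}\ge n^{-3}. \tag{5}$$

**The procedure.** Draw $M$ independent banks, each containing
$$F=\lceil8\ell e^{C\xi}\lambda^{-1/M}/\pi\rceil=n^{o(1)}$$
filters, and record which filters each point passes. Explore tuples $(f_1,\dots,f_t)$ depth first, with one filter from each of the first $t$ banks. At each tuple, keep the list of points that pass all its filters, and do not expand tuples whose list is empty.

At depth $M$, examine every query-key pair on the list. Report it if $K_{ij}\ge\lambda$ and if, in every bank, the chosen filter is the first one that both points pass. This test takes $dn^{o(1)}$ time and ensures that no pair is reported twice.

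A pair with $K_{ij}\ge\lambda$ is reported unless some bank has no filter that both points pass. By (5), this has probability at most $Mn^{-8}$. The total failure probability is below $n^{-4}$.

**Time and memory.** We have $F\pi\ge1$. Since $M\xi=O(\ell^{7/8})$, we also have $(F\pi)^M\le n^{o(1)}/\lambda$. A point appears in $(F\pi)^t$ lists of depth $t$ in expectation, so building all lists takes expected time $Bn^{o(1)}/\lambda$.

By (5), the expected number of times a pair is examined is
$$(F\pi_{ij})^M\le n^{o(1)}\max\{K_{ij},n^{-3}\}/\lambda.$$
Summing over pairs, and adding $Bdn^{o(1)}$ for the embedding and the filter table, gives the time bound. We store the $g_t$, the filters, the table and $M+1$ lists, for a total of $(B+d)n^{o(1)}$ bits. $\blacksquare$

### Proof of Lemma 5.2

**The matrix.** Put $\mu=1/(\kappa t)$ and
$$\beta^2=\tfrac12\sqrt\kappa\ln L,\qquad\zeta^2=\ln(\kappa t)-(\sqrt\kappa-1)\ln L\ge0.$$
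For each $g\in[L]$, cluster $g$ consists of $t$ keys at $\beta e_g$. For $i\le n'$, let
$$q_i=\frac{\beta}{\sqrt\kappa}\sum_{g\in A_i}e_g+\zeta e_{L+1}.$$
The kernel value between $q_i$ and a key of cluster $g$ is $\mu$ if $g\in A_i$, and $\mu/L$ otherwise. These values sum to at most $2$ in each row.

Place the other $n-n'$ queries and one further key at a common distant point, and place any remaining keys at a second distant point. Choose these points so that every entry between different parts is at most $n^{-2}$. Then $\|K\|_1\le2n$ and the head sums to at least $n/2$, so (A) holds with $c=3$.

Let $x$ consist of independent uniform signs on the clustered keys and zeros elsewhere. Write $X_g$ for the sum of the signs in cluster $g$. For $i\le n'$,
$$(Kx)_i=Y_i+\frac\mu L\sum_{g\in[L]}X_g,\qquad\text{where }Y_i=\mu\Big(1-\frac1L\Big)\sum_{g\in A_i}X_g.$$
Every output $(i,v)$ with $i\le n'$ is a claim. It is true if $|v-Y_i|\le\mu\sqrt t/20$. We apply Lemma 2.1 with
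$$G=n',\qquad r=L,\qquad h=\lfloor\theta Lt/2\rfloor,\qquad\delta=\theta/(4\kappa).$$
Note that $2r\le G$, because $16L\le Lt<n$.

**Condition (a).** Fix the coins so that the algorithm succeeds with probability at least $2/3$ over $x$. By Chebyshev's inequality, $|\sum_gX_g|\le L\sqrt t/40$ except with probability $1600/L\le1/3$. When both events hold, each false claim has error at least $\mu\sqrt t/40$. Since $\|x\|_2^2=Lt$, the number of false claims is at most
$$1600\epsilon^2L\kappa^2t^2\le\frac{\theta n}{25\kappa}\le\frac{\delta G}2.$$

**Condition (b).** Condition on a leaf of a tree of depth at most $h$, and let $I$ be its set of claimed rows. The unread signs remain independent and uniform. Let $W_0$ be the set of clusters in which more than $t/2$ signs were read, so that $|W_0|\le\theta L$.

Let $u=\lceil\theta L/\kappa\rceil\ge32S$. For $a=1,\dots,u$, choose $i_a\in I$ with $A_{i_a}\not\subseteq W_{a-1}$, and set $W_a=W_{a-1}\cup A_{i_a}$. Such a row exists because $|W_{a-1}|\le2\theta L$ and the family is spread. The chosen rows are distinct.

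Reveal the signs of $W_0,W_1,\dots$ in turn. At step $a$, leave one cluster of $A_{i_a}\setminus W_{a-1}$ for last. That cluster has at least $t/2$ unread signs. The claim about row $i_a$ is true only if their sum falls in a fixed interval of length at most $\sqrt t/5$.

The possible values of this sum are spaced by $2$, and each has probability at most $\sqrt{2/t}$. The claim is therefore true with conditional probability at most
$$(\sqrt t/10+1)\sqrt{2/t}\le1/2,$$
using $t\ge16$. Its truth is determined by the end of step $a$.

The number of false claims thus stochastically dominates $\mathrm{Bin}(u,1/2)$. Since $\delta r\le u/4$, Hoeffding's inequality bounds the probability of at most $\delta r$ false claims by $e^{-u/8}\le e^{-4S}\le2^{-S}n^{-3}$.

Lemma 2.1 now gives $T\ge hG/(4L)=\Omega(\theta tn)$. Substituting $t=\Theta\big(\theta\sqrt{n/S}/(\epsilon\kappa^2)\big)$ completes the proof. $\blacksquare$
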